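# THE CORE–TAIL LAW OF A TYPICAL MATCHING MARKET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The core–tail law $\Psi(h)=N^2/h^2+N(K-N)/h$ gives the aggregate stable regret of the hardest two-sided markets with margin $h$. We determine what a typical market pays, with exact constants. Let there be $N$ players and $K$ arms, with independent uniform means and Gaussian noise. When $K=N$, the optimal coefficient of $\log T$ is asymptotic to $(\pi/2+\log2)N^2$. When $N/K\to\alpha<1$, it is asymptotic to

$$\Lambda_N\frac{N^4}{K}+2NK\log(NK),$$

where $\Lambda_N$ converges to a Lévy law with an explicit scale $\theta(\alpha)$. The core cost therefore stays random in the limit, and its order falls as arms are added. For the remaining values of $K$, the coefficient is $N^3$ up to logarithmic factors. One polynomial-time policy attains all these rates and keeps logarithmic regret on every market, including markets with ties.

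## 1 INTRODUCTION

A platform that learns a stable matching pays for two kinds of experiment. Testing a player on an occupied arm displaces someone else, while testing her on a vacant arm hurts only her. *Tie-Safe Stable Learning for Two-Sided Unknown Matching Markets* (Anonymous, 2027) measures both losses against each player's worst stable payoff. Over markets with certificate margin $\Delta\ge h$, it proves that the optimal aggregate regret is $\Theta(\Psi(h)\log T)$. Its hard markets have order $N^2$ close comparisons, and every displacement costs a constant. We ask *what the core and the tail cost in a market that was not designed to be hard*.

Substituting the typical margin into $\Psi$ gives an answer that is too large by a polynomial factor. A margin measures how many samples a comparison needs, but not the price of a sample. That price depends on how cheaply the displaced player can be rehoused.

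In a balanced random market, worst stable payoffs are low enough that almost every player can be rehoused without loss. Close comparisons then make no first-order contribution. With a surplus of arms, rehousing costs order $1/K$. The few comparisons with gaps of order $N^{-2}$ then produce a core cost of order $N^4/K$.

**Contributions.**

- **An exact typical law.** We match lower and upper bounds to first order for $K=N$ and for $N/K\to\alpha<1$. In between, they match up to logarithmic factors (Sections 4–5).
- **The distribution of the core cost.** We identify its Lévy limit by solving a first-passage problem for rehousing (Section 3).
- **One policy.** The upper bounds use neither the prior nor any margin. The lower bounds also cover consistent policies tuned to the realized market (Section 5).

## 2 RELATED WORK

**Margins and instance-dependent regret.** Stable regret originates with Liu et al. (2020). Basu (2025) proves margin-dependent upper bounds and a lower bound for the number of unstable rounds, in the framework of Graves & Lai (1997). Our objective and the core–tail split come from Anonymous (2027). Xu et al. (2026) obtain exact constants as a linear program when arms share a known priority order and players have distinct favorites. They use pairwise sample quotas and account for displaced players, as we do. Here both sides are unknown and the constant is evaluated in large markets.

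**Random stable matchings.** We use the rank estimates and the integral method of Pittel (1989; 1992; 2019), which builds on a formula of Knuth. Ashlagi et al. (2017) showed that a slight imbalance nearly removes the difference between best and worst stable partners. This is the reason $K=N$ is special. Rejection chains follow Knuth et al. (1990), vacancy chains follow Blum et al. (1997), and the improvement-cycle argument follows Erdil & Ergin (2008).

**Table 1: Coefficients of $\log T$.**

| Work | Markets | Criterion | Result |
|---|---|---|---|
| Basu (2025) | Two-sided, strict | Per player | $O(K/\Delta^2)$ |
| Anonymous (2027) | Two-sided, margin $h$ | Aggregate | $\Theta(\Psi(h))$ in the worst case |
| Xu et al. (2026) | Known common priority | Weighted sum | Exact linear program |
| **This paper** | **Two-sided, random** | **Aggregate** | **Explicit constants and limit law** |

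## 3 SETTING

There are $N$ players and $K\ge N$ arms. An edge $e=(i,a)$ has costs $X_e=1-\mu^P_{i,a}$ and $Y_e=1-\mu^A_{a,i}$ in $[0,1)$, and lower cost is preferred. Each round plays an injection $M_t$ from players to arms. It reveals both costs of every played edge, with independent standard Gaussian noise.

A pair blocks if both members strictly gain, and a vacant arm accepts anyone. A matching is stable if no pair blocks it. Let $b_i$ be the largest cost of player $i$ in a stable matching. The loss and the aggregate regret are

$$r(M)=\sum_i(X_{i,M(i)}-b_i)_+,\qquad R(T)=\sum_{t\le T}r(M_t).$$

Policies know $N,K,T$. A policy is *consistent* if $\mathbb E_\nu R(T)=o(T^\gamma)$ for every market $\nu$ and every $\gamma>0$. The optimal coefficient is

$$C(\nu)=\inf_{\text{consistent policies}}\ \liminf_{T\to\infty}\frac{\mathbb E_\nu R(T)}{\log T}.$$

In the *random market*, all $2NK$ costs are independent and uniform. We let $N\to\infty$ with $K=K(N)$, and write "whp" for "with probability tending to one."

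In a strict market, all stable matchings use the same arms (McVitie & Wilson, 1970). These are the *core* arms, and the rest are *outside* arms. Let $W$ be the player-optimal stable matching, with costs $x_i$ for players and $y_a$ for core arms.

**Definition 1 (Rejection distance and probe price).** For $e=(i,a)\notin W$, put

$$\xi_e=X_e-x_i,\qquad z_e=\big((\xi_e)_+,(Y_e-y_a)_+\big),\qquad d_e=\|z_e\|_2,\qquad L_e=\min_{M\ni e}r(M).$$

The second coordinate of $z_e$ is zero when $a$ is an outside arm. Stability and strictness give $d_e>0$.

**Definition 2 (Rehousing cost).** For $K>N$, form a digraph on the players and a sink. The arc $k\to j$ has length $(X_{k,W(j)}-x_k)_+$. The arc from $k$ to the sink has length $\sigma_k=\min_{a\text{ outside}}(X_{k,a}-x_k)$. The *rehousing cost* $\rho_j$ is the distance from $j$ to the sink.

For a core edge $e=(i,W(j))$, write $j(e)=j$. Let $\mathcal E$ contain the core edges that only the player rejects, meaning $\xi_e>0$ and $Y_e<y_{W(j)}$. Define

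$$\Lambda_N=\frac K{N^4}\sum_{e\in\mathcal E}\frac{2\rho_{j(e)}}{\xi_e^2}.$$

For $0<\alpha<1$, set

$$\lambda=-\log(1-\alpha),\quad q=\alpha/\lambda,\quad p=1-q,\quad m=1-p/\alpha,\quad z_0=\min\{1,q/p\}.$$

At $\alpha=0$, use the limits $\lambda=p=0$, $q=z_0=1$ and $m=1/2$.

**Proposition 1 (Law of the core sum).** *If $N/K\to\alpha\in[0,1)$, then $\Lambda_N$ converges in distribution to $\theta(\alpha)/G^2$, where $G$ is standard normal and*

$$\theta(\alpha)=\pi m^2\left[\int_0^{z_0}\left(\int_z^{z_0}\frac{(1-2pv)\,dv}{v(1-pv)(1-\alpha v)}\right)^{1/2}dz\right]^2.$$

*In particular, $\theta(0)=\pi^2/16$.*

The number $1-z_0$ is the limiting fraction of players whose rehousing cost is $o(1/K)$. It is positive exactly when $\lambda>2\alpha$, that is, when $K/N$ is below about $1.255$.

Our target rate is

$$\Phi=\begin{cases}(\pi/2+\log2)N^2,&K=N,\\ \Lambda_NN^4/K+2NK\log(NK),&N/K\to\alpha<1.\end{cases}\tag{1}$$

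## 4 LOWER BOUND

**Theorem 1 (Typical lower bound).** *In both cases of (1), $C(\nu)\ge(1-o_P(1))\Phi$. If $N<K\le2N$, then $C(\nu)\ge N^3/\log^{20}N$ whp.*

**Balanced markets.** Any edge might be a mutual first choice. Excluding this takes $2\log T/(X_e^2+Y_e^2)$ samples, each costing about $X_e$. Averaging over edges gives $\pi/2+\log2$.

**Markets with outside arms.** Showing that a small perturbation destabilizes $W$ is not enough, because an unstable matching might have zero loss in both markets. We show that reversing a close comparison changes the *set of core arms*. No matching can then have zero loss in both. Appendix C gives the proof.

## 5 UPPER BOUND

### 5.1 Priced Probing

The policy tests each edge through the cheapest matching that contains it. Its pilot, verification and recovery structure is standard for asymptotically optimal bandit policies (Lattimore & Szepesvári, 2017). Put $\ell=\log(eT)$.

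**Algorithm 1.** Every step stops at round $T$.

1. Sample every edge $\lceil\sqrt\ell\rceil$ times using $K$ cyclic matchings. From the empirical costs, compute $\widehat W,\hat b_i,\hat z_e,\hat d_e$. For each $e\notin\widehat W$, find a matching $\widehat M_e\ni e$ of least empirical loss.
2. If some $\hat d_e<\ell^{-1/8}$, go to step 5.
3. Play $\widehat W$ for $n_0=\lceil\ell^2\rceil$ rounds, and each $\widehat M_e$ for $n_e=\lceil2(1+\ell^{-1/8})\ell/\hat d_e^2\rceil$ rounds. Let $\bar v_e$ estimate the two endpoints' costs on $e$ minus their costs in $\widehat W$, using only these $n_e$ and $n_0$ rounds. Its second coordinate is zero for a vacant arm.
4. If $\langle\hat z_e,\bar v_e\rangle/\hat d_e>\sqrt{2\ell(1/n_e+1/n_0)}$ for every $e\notin\widehat W$, commit to $\widehat W$.
5. Otherwise discard the data. In each round, run Gale–Shapley on the indices "empirical cost minus $\sqrt{4\ell/n}$", where $n$ is the edge's sample count. Unsampled edges have index $-\infty$.

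Step 1 needs two Gale–Shapley runs and at most $NK$ assignment problems.

### 5.2 Regret Guarantees

**Theorem 2 (Every market).** *On every market, with or without ties, Algorithm 1 plays $O_\nu(\ell)$ unstable matchings in expectation. On every strict market,*

$$\limsup_{T\to\infty}\frac{\mathbb E_\nu R(T)}{\log T}\le\overline C(\nu):=\sum_{e\notin W}\frac{2L_e}{d_e^2}.$$

**Theorem 3 (Typical upper bound).** *In both cases of (1), $\overline C(\nu)\le(1+o_P(1))\Phi$. If $N<K\le2N$, then $\overline C(\nu)\le N^3\log^5N$ whp.*

Appendix D proves both theorems.

### 5.3 Matching the Lower Bound

Theorems 1–3 give, in both cases of (1),

$$C(\nu)/\Phi\longrightarrow1\quad\text{in probability},$$

and Algorithm 1 attains this value. For $K=2N$ the coefficient has order $N^3$. As arms are added, it falls to order $N^{5/2}\sqrt{\log N}$ at $K\asymp N^{3/2}/\sqrt{\log N}$. Beyond that point the tail dominates.

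To compare with the class-wise law, recall that $\Delta$ is the largest $h\le1$ for which some matching has every other edge rejected by an endpoint with gap at least $h$.

**Proposition 2.** *For every $K\ge N$, whp $\Psi(\Delta)\ge cN^4(1+K-N)^2/\log^2N$, where $c>0$ is universal.*

Thus our guarantee improves on $\Psi(\Delta)$ by a factor of at least $N^{1-o(1)}$ for every $K$.

## 6 CONCLUSION

In a typical market, the cost of a close comparison is set by the rehousing it requires. The core term is negligible under balance, and has order $N^4/K$ when a positive fraction of arms is vacant.

The results take $T\to\infty$ before $N\to\infty$ and give no finite-horizon rate. We do not determine the logarithmic factor when $K>N$ and $K/N\to1$.

## A RANDOM-MARKET ESTIMATES

Put $Q=\lceil\log^3N\rceil$. For a set $U$ of players, let $\Gamma(U)$ be the union of their top-$Q$ lists.

### A.1 Conditioning and lists

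We condition in two ways.

**Rankings.** Given all rankings, the sorted costs on a list of length $n$ are uniform order statistics. The gap from a specified entry to the entry $k$ places lower is at most $t$ with probability $\Pr(\mathrm{Bin}(n,t)\ge k)$. These probabilities sum over $k$ to at most $nt$.

**Transcript.** Let $\mathcal F$ record player-proposing Gale–Shapley, including both costs of every proposed edge. Given $\mathcal F$, the unproposed edges are independent, with $(X_e,Y_e)$ uniform on $(x_i,1)\times(0,1)$.

**Lemma 1.** *If positive random variables $\delta_e$ satisfy $\sum_e\Pr(\delta_e\le t)\le At$ for all $t>0$, then $\sum_e\delta_e^{-2}=O_P(A^2)$.*

*Proof.* Integrating the tails gives $\mathbb E\sum_e\min\{\delta_e^{-2},u\}\le2A\sqrt u$. Hence $\Pr(\sum_e\delta_e^{-2}\ge u)\le2A/\sqrt u$. □

**Lemma 2.** *The following hold whp.*

1. *Every player's $Q$th smallest cost lies in $[Q/(2K),2Q/K]$.*
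2. *For every $k\ge Q$, each arm is in at most $2k$ top-$k$ lists.*
3. *If $K\le2N$, every $U$ satisfies $|\Gamma(U)|\ge|U|+\frac12\min\{|U|,N-|U|\}$.*

*Proof.* Part 1 is a Chernoff bound. For part 2, fix one of the $Nk$ top-$k$ entries. The chance that $2k$ other top-$k$ lists contain its arm is at most $e^{-k/3}$. Sum over entries and over $k\ge Q$.

For part 3, put $u=|U|$ and let $w$ be the largest integer strictly below the claimed bound. Take a union bound over $U$ and over $w$-sets containing $\Gamma(U)$. For $u\le N/2$, it is at most $(2N)^{3u}(3/4)^{Qu}$. For $u>N/2$, put $v=K-w>(N-u)/2$. The bound is then at most $(2N)^{3v}e^{-Qv/4}$. Both sum over $u$ to $o(1)$. □

For $K=N$ we use the following results of Pittel (1989; 1992). In either side's optimal stable matching, whp that side's largest rank is $O(\log^2N)$ and the other side's total rank is $(1+o(1))N^2/\log N$. The expected number of stable matchings is $O(N\log N)$. An entry of rank $k$ has conditional mean cost $k/(N+1)$, so

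$$\sum_i b_i+\sum_a y_a=O_P(N/\log N)\qquad(K=N).\tag{2}$$

### A.2 A planted stable matching

For $K>N$, define a law $\mathbb P^*$ on markets in which the matching $i\mapsto i$ is stable.

- Let $S$ be the $(N+1)$st smallest of $K$ independent rate-one exponentials.
- Let $V$ be independent and uniform on the $N$-coordinate simplex, and put $x=SV$.
- Draw the $y_j$ independently on $[0,1]$, with densities proportional to $e^{-(S-x_j)y}$.
- Draw the other edges independently and uniformly, conditioned not to block.

Outcomes with some $x_i\ge1$ are excluded from every event. The next lemma recasts an estimate of Pittel (2019).

**Lemma 3.** *For every label-invariant property $\mathcal P$ of a market and a matching,*

$$\mathbb E\#\{\text{stable matchings with }\mathcal P\}\le\mathbb E^*[w\mathbf 1_{\mathcal P}],\qquad w=\frac N{K-N}\Big(2+\frac1S\Big).$$

*Proof.* Put $s=\sum_i x_i$. Given its own costs, a fixed matching is stable with probability

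$$\prod_{i\ne j}(1-x_iy_j)\prod_i(1-x_i)^{K-N}\le e^{-(K-N)s}\prod_je^{-(s-x_j)y_j}.$$

The normalizer for $y_j$ is $\phi(s-x_j)$, where $\phi(u)=(1-e^{-u})/u$. Since $-(\log\phi)'(u)\le\min\{1/2,1/u\}$,

$$\prod_j\phi(s-x_j)\le e^{\min\{s,3\}/2}\phi(s)^N\le(1+2s)\phi(s)^N.$$

Multiply by the number $K!/(K-N)!$ of matchings and by the volume factor $s^{N-1}/(N-1)!$. The result is $w$ times

$$\frac{K!}{N!\,(K-N-1)!}(1-e^{-s})^Ne^{-(K-N)s},$$

which is the density of $S$. □

Say that $k$ *envies* an arm if she prefers it to $W(k)$. Draw an arc $k\to j$ when $k$ envies $W(j)$. The *cluster* of $j$ is the set reachable from $j$, including $j$, and $H_j$ is its size.

The *vacancy chain* of $i$ starts at $i_0=i$. The next player $i_{k+1}$ is the one that $W(i_k)$ ranks highest among those who envy it. The chain ends at an arm that nobody envies.

Let $H\le\infty$ be the total progeny of a branching process with offspring probabilities $qp^k$, $k\ge0$.

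**Lemma 4.** *Let $K>N$.*

1. *Whp every stable matching gives each player a top-$Q$ arm. If $N/K\to0$, whp the stable matching is unique.*
2. *If $N/K\to\alpha<1$, the empirical law of $(y_{W(j)},H_j)$ on $[0,1]\times(\mathbb N\cup\{\infty\})$ converges in probability to that of an independent pair $(y,H)$ with $\mathbb Ey=m$.*
3. *If $N/K\to\alpha<1$, whp every vacancy chain ends and has at most $Q$ players.*

*Proof.* Write $S=\sum_{k=0}^NE_k/(K-k)$ with independent rate-one exponentials $E_k$.

*Part 1.* Outside probability $O(N^{-4})$, we have $\max_iV_i\le5\log N/N$ and $S\le10(N/K)\log N$. For the second bound, compare $S$ with the maximum of $N+1$ exponentials if $K\le2N$, and with $2\sum E_k/K$ otherwise. On the event $\max_ix_i>50\log^2N/K$, we have $w=O(N^2)$. Lemma 3 therefore excludes this event for all stable matchings whp, and Lemma 2(1) gives the rank bound.

Next, $S\ge\sum E_k/K$ gives $\mathbb E^*S^{-1}\le K/N$ and $\mathbb E^*S^{-2}\le K^2/(N(N-1))$. The expected number of stable matchings is thus at most $1+3N/(K-N)$, which proves uniqueness when $N/K\to0$.

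For $\alpha<1$ we also get $\mathbb E^*w^2=O(1)$. By Cauchy–Schwarz, a property that holds whp under $\mathbb P^*$ holds whp for every stable matching.

*Part 2.* Under $\mathbb P^*$, we have $S\to\lambda$ and $KS/N\to1/q$ in probability. Represent $V$ by normalized exponentials. The empirical law of $(Kx_j,y_j)$ then converges to a product law. Its first factor is exponential with rate $q$. Its second has density proportional to $e^{-\lambda y}$ and mean $m$.

Given $(x,y)$, the envy arcs are independent, with probabilities

$$\frac{x_k(1-y_j)}{1-x_ky_j}=(1+o(1))\,x_k(1-y_j).$$

So the out-degree of $k$ is asymptotically Poisson with mean $\alpha(1-m)Kx_k=pKx_k$. Children are selected with weights $1-y_j$, which leaves the limiting law of their $Kx_j$ unchanged. Mixing the Poisson law over the exponential gives $qp^k$.

Explore the clusters of two uniform roots up to any fixed size. Whp there is no collision, so the explorations converge to independent branching processes, independent of the roots' $y$-values. The first two moments give convergence of the empirical law.

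*Part 3.* Given $(x,y)$, edges at different arms are independent. Whp, each arm is unenvied with probability at least $\prod_k(1-x_k)\ge e^{-2(\lambda+1)}$. The number of distinct players on a chain thus has a geometric tail, and a union bound gives the bound $Q$.

For $W$, a chain cannot cycle. Otherwise, give each arm on the cycle its best envious player. This improves those players and preserves stability, contradicting player optimality. □

## B CLOSE COMPARISONS AND REHOUSING

Assume $N/K\to\alpha<1$. Fix $\omega>0$ and an integer $s\ge1$, and let $\mathcal E_\omega=\{e\in\mathcal E:\xi_e\le\omega/N^2\}$.

In the digraph of Definition 2, let $\rho_j^{(s)}$ be the first distance from $j$ at which either the sink or more than $s$ players have been reached. Let $V_j$ contain the players at distance strictly less than $\rho_j^{(s)}$.

The *rejection chain* of $k$ starts when $W(k)$ drops $k$. Proposals continue as in Gale–Shapley until one goes to $W(k)$ or to an outside arm. In the second case, $k$ has a unique stable partner. Indeed, suppose a stable $M$ has $M(k)\ne W(k)$. The first rejection of a player by her $M$-partner would exhibit a pair blocking $M$, so no such rejection occurs. The final proposer and the outside arm then block $M$.

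The limiting object is a population that starts with $H$ members. Each member rings at rate one. A ring stops the process with probability $1-\alpha$, and otherwise adds an independent copy of $H$ members. Let $J$ be the first time the process is stopped or infinite. Let $J^{(s)}$ be the first time it is stopped or larger than $s$. Finitely many rings occur before $J$, so $J^{(s)}\uparrow J$.

**Lemma 5 (Local structure).**

1. *The points $(N^2\xi_e,K\rho^{(s)}_{j(e)})$, $e\in\mathcal E_\omega$, converge to a Poisson process of intensity $m$ on $[0,\omega]$ with independent marks distributed as $J^{(s)}$.*
2. *$K\sum_{e\in\mathcal E_\omega}(\rho_{j(e)}-\rho_{j(e)}^{(s)})\to0$ in probability as $N\to\infty$ and then $s\to\infty$.*
3. *Whp the sets $V_{j(e)}$, $e\in\mathcal E_\omega$, are disjoint and avoid the player endpoints of $\mathcal E_\omega$, and all their members have unique stable partners. If $\alpha=0$, whp $V_{j(e)}=\{j(e)\}$.*
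4. *Whp, for every $(i,W(j))\in\mathcal E_\omega$, the vacancy chain of $i$ avoids $j$. Also, the rejection chain of $j$ ends at an outside arm without proposing to an arm of that vacancy chain.*

*Proof.* Condition on $\mathcal F$. By Lemmas 2 and 4, we may assume that $\max_ix_i=o(1)$, that each player made at most $Q$ proposals, and that each arm received at most $2Q$. We may also assume Lemma 4(2–3).

*Step 1: the close edges.* Each unproposed core edge $(i,a)$ lies in $\mathcal E_\omega$ independently, with probability $y_a\omega/(N^2(1-x_i))$. If it does, $N^2\xi_e$ is uniform on $[0,\omega]$. By Lemma 4(2), these points converge to a Poisson process of intensity $m$, and their cluster sizes $H_{j(e)}$ converge to independent copies of $H$. Reveal $\mathcal E_\omega$ and its costs.

*Step 2: initial separation.* Truncate each cluster to its first $s+1$ players in breadth-first order. A player belongs to at most $(2Q+1)^s$ truncated clusters. So only an $o(1)$ fraction of all $j$ have a truncated cluster meeting a given set of $O(Q)$ players.

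Take a union bound over edges and over pairs of edges. Whp the truncated clusters of the $j(e)$ are disjoint, and they avoid the vacancy chains of all player endpoints of $\mathcal E_\omega$. Call the players in these clusters and chains *seen*.

*Step 3: reading lists.* Consider a player with no edge in $\mathcal E_\omega$. Step 1 changes the law of her unproposed edges by $O(\omega/N)$ in total variation, independently across players. We may ignore this change while reading $O_P(1)$ entries.

Read entries below the $W$-partners adaptively. Successive gaps, multiplied by $K$, converge to independent rate-one exponentials. Each new arm is uniform among those the reader has not tried. It is an outside arm with probability $1-\alpha+o(1)$.

For a core arm, the owner's truncated cluster size has limiting law $\min\{H,s+1\}$. By the count in Step 2, that cluster whp avoids all seen players. Declare it seen. Thus, whp, the entries read form a forest and never point to a previously seen player.

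*Step 4: distances.* Run Dijkstra's algorithm from each $j(e)$ up to distance $\rho^{(s)}_{j(e)}$. Envy arcs have length zero, so whole clusters arrive at once. Each run reads at most $2s+1$ entries. By Step 3, the runs converge to independent copies of the population process. This proves part 1 and all of part 3 except uniqueness.

If a run stops because of its size, choose $s$ reached players and read each list to its next outside arm. By memorylessness, $K(\rho_j-\rho_j^{(s)})$ is bounded by a variable converging to an exponential of rate $s(1-\alpha)$. This proves part 2.

*Step 5: rejection chains.* Run, separately, the rejection chain of each $j(e)$ and of each member of $V_{j(e)}$. Every new entry ends its chain with probability at least $1-\alpha-o(1)$, so $O_P(1)$ entries are read. A return to the starting arm would need a cycle in the forest. A proposal to a vacancy-chain arm would need an entry pointing to an initially seen player. Step 3 excludes both. □

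**Proof of Proposition 1.** Define

$$\Lambda_N^{\omega,s}=\frac K{N^4}\sum_{e\in\mathcal E_\omega}\frac{2\rho_{j(e)}^{(s)}}{\xi_e^2}.$$

We have $\rho_j\le\sigma_j$. Given $\mathcal F$, the variable $\sigma_j$ is independent of the core edges and has mean at most $1/(K-N)$. Also $\mathbb E[\xi_e^{-2};\xi_e>u\mid\mathcal F]\le2/u$ when $x_i\le1/2$. So the edges outside $\mathcal E_\omega$ contribute conditional mean $O(1/\omega)$ to $\Lambda_N$. With Lemma 5(1–2), this gives

$$\Lambda_N-\Lambda_N^{\omega,s}\to0\quad\text{in probability as }N\to\infty,\text{ then }s\to\infty,\text{ then }\omega\to\infty.\tag{3}$$

Hence $\Lambda_N$ converges in distribution to $\sum_k2J_k/t_k^2$. Here $(t_k)$ is a Poisson process of intensity $m$ on $(0,\infty)$, and the $J_k$ are independent copies of $J$.

Since $\int_0^\infty(1-e^{-c/t^2})\,dt=\sqrt{\pi c}$, the Laplace transform of this sum at $u$ is $\exp(-m\sqrt{2\pi u}\,\mathbb E\sqrt J)$. This is the transform of $\pi m^2(\mathbb E\sqrt J)^2/G^2$.

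It remains to compute $F(t)=\Pr(J>t)$. One member and her descendants leave the process running and finite through time $t$ with probability

$$u(t)=\exp\Big(-\int_0^t(1-\alpha F(v))\,dv\Big).$$

Thus $F(t)=\mathbb E[u(t)^H;H<\infty]$. The total-progeny equation gives $F=uq/(1-pF)$ and $F(0)=z_0$. Taking the logarithmic derivative,

$$\frac{1-2pF}{F(1-pF)}\,F'=-(1-\alpha F).$$

The inner integral in Proposition 1 is therefore $F^{-1}(z)$. Finally, $\mathbb E\sqrt J=\int_0^{z_0}\sqrt{F^{-1}(z)}\,dz$. At $\alpha=0$ this equals $\sqrt\pi/2$. □

## C PROOF OF THE LOWER BOUND

### C.1 Testing and charging

Let $\mathcal Z(\nu)$ be the set of matchings with zero loss. Let $D_e$ be the infimum Euclidean distance from $\nu$ to a market $\nu'$ that differs only on $e$ and satisfies $\mathcal Z(\nu)\cap\mathcal Z(\nu')=\varnothing$.

**Lemma 6.** *If $w_e\ge0$ and $r(M)\ge\sum_{e\in M}w_e$ for every $M$, then $C(\nu)\ge\sum_{e:w_e>0}2w_e/D_e^2$.*

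*Proof.* Fix such a $\nu'$, at distance $D$. Let $A$ be the event that at least $T/2$ rounds lie in $\mathcal Z(\nu)$. Consistency and Markov's inequality give $\mathbb P_\nu(A^c)+\mathbb P_{\nu'}(A)\le T^{-1+o(1)}$.

Let $T_e$ count the plays of $e$. The divergence between the two history laws is $D^2\,\mathbb E_\nu T_e/2$. The Bretagnolle–Huber inequality gives $\liminf\mathbb E_\nu T_e/\log T\ge2/D^2$. Now use $R(T)\ge\sum_ew_eT_e$. □

**Lemma 7.** *Suppose $e=(i,a)$ has $L_e>0$. Lower its costs so that $a$ is $i$'s strict favorite and $a$ strictly prefers $i$ to each of its $\nu$-stable partners. The resulting market $\nu'$ satisfies $\mathcal Z(\nu)\cap\mathcal Z(\nu')=\varnothing$.*

*Proof.* A $\nu'$-stable matching that omits $e$ would also be $\nu$-stable, and then $e$ would block it in $\nu'$. So all $\nu'$-stable matchings contain $e$. Since $a$ is $i$'s strict favorite, every matching in $\mathcal Z(\nu')$ contains $e$. None in $\mathcal Z(\nu)$ does. □

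### C.2 The case $K=N$

Take $w_e=(X_e-b_i)_+$. When $w_e>0$, lowering both costs to zero in Lemma 7 gives $D_e^2\le X_e^2+Y_e^2$.

Fix $\eta>0$. By (2), only $o_P(N)$ players have $b_i>\eta$. The function $f_\eta=2(X-\eta)_+/(X^2+Y^2)$ is bounded. Lemma 6 and the law of large numbers give $C(\nu)\ge N^2(\mathbb Ef_\eta-o_P(1))$. As $\eta\downarrow0$, the expectation increases to

$$\int_0^1\!\!\int_0^1\frac{2x}{x^2+y^2}\,dx\,dy=\int_0^1\log(1+y^{-2})\,dy=\frac\pi2+\log2.\tag{4}$$

### C.3 The case $N/K\to\alpha<1$

Work on the events of Lemma 4(3) and Lemma 5(3–4).

**Every close edge must be tested.** Take $e=(i,W(j))\in\mathcal E_\omega$. Lower $X_e$ to just below $x_i$, obtaining a strict market $\nu'$. Build $W'$ from $W$ in three steps:

1. Give $W(j)$ to $i$.
2. Along the vacancy chain of $i$, give $W(i_k)$ to $i_{k+1}$.
3. Carry out the rejection chain of $j$.

The two chains are disjoint, so $W'$ is a matching.

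We check that $W'$ is stable in $\nu'$. If a player prefers an arm to her new partner, then either she envied it under $W$ or it rejected her during the rejection chain. A vacancy-chain arm received no new proposal, and it either holds its best envious player or is envied by nobody. Every other arm holds someone it prefers to all players it has rejected. So no pair blocks.

The matching $W'$ uses an outside arm of $\nu$, so the two markets have different sets of core arms. In a strict market, every player strictly prefers her worst stable partner to every outside arm. A zero-loss matching therefore uses exactly the core arms. Hence $\mathcal Z(\nu)\cap\mathcal Z(\nu')=\varnothing$ and $D_e\le\xi_e$.

**Core charges.** Suppose $M$ contains $e$. Starting at $j$, follow the map $k\mapsto W^{-1}(M(k))$. This path reaches an outside arm or reaches $i$, which is not in $V_j$. Its length up to the first exit from $V_j$ is at least $\rho_j^{(s)}$.

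Members of $V_j$ have $b_k=x_k$, so together they lose at least $\rho_j^{(s)}$. The sets $V_{j(e)}$ are disjoint. Lemma 6 with $w_e=\rho_{j(e)}^{(s)}$ gives $C(\nu)\ge\Lambda_N^{\omega,s}N^4/K$.

**Tail charges.** If $\alpha>0$, the tail term of $\Phi$ is negligible. Suppose $\alpha=0$. Whp the stable matching is unique and $V_{j(e)}=\{j(e)\}$. By Lemma 4(2), $N-o_P(N)$ players hold their favorite arm and are not among the $j(e)$.

Give each outside edge of these players the weight $w_e=\xi_e$. These weights charge different players from the core weights, so the two can be combined. Lemma 7 gives $D_e\le\xi_e$.

The selected edges are determined by $\mathcal F$ and the core edges, and there are $(1-o_P(1))NK$ of them. Conditionally, their values $\xi_e/(1-x_i)$ are independent uniforms. The weak law for independent uniforms $U_k$,

$$\frac1{n\log n}\sum_{k\le n}\frac1{U_k}\to1\quad\text{in probability},\tag{5}$$

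shows that they add $(2-o_P(1))NK\log(NK)$ to the bound.

The limit of $\Lambda_N$ is almost surely positive, so (3) finishes the proof of $C(\nu)\ge(1-o_P(1))\Phi$.

### C.4 The case $N<K\le2N$

Reveal the players' rankings. We first find $cN$ disjoint quadruples $(i,j,a',a)$ in which $i$'s first two choices are $a',a$ and $j$'s first choice is $a$.

Whp the first $\lfloor N/2\rfloor$ players have at least $N/5$ distinct favorites. Scan the other players, accepting one whenever her first two choices are unused members of this set. Until $N/20$ players are accepted, each acceptance has probability bounded below. This yields $cN$ quadruples whp.

Put $\delta=Q^3\sqrt{\log N}/N^2$. Call a quadruple *good* if:

- among players listing it in their top $Q$, arm $a'$ ranks $i$ first;
- among players listing it in their top $Q$, arm $a$ ranks $i$ first and $j$ second;
- the gap between the first two choices is at most $\delta$ for $i$ and at least $1/K$ for $j$.

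Given Lemma 2(2), the quadruples are good independently, each with probability at least $(2Q)^{-3}K\delta/8$. So whp one is good.

By Lemma 4(1), every stable matching then contains $(i,a')$, and consequently $(j,a)$. Any matching containing $e=(i,a)$ costs $j$ at least $1/K$. Lemma 7 gives $D_e\le\delta$. Lemma 6 yields $C(\nu)\ge2/(K\delta^2)\ge N^3/\log^{20}N$. This completes the proof of Theorem 1. □

## D PROOF OF THE UPPER BOUNDS

### D.1 Proof of Theorem 2

Fix $\nu$ and let $T$ be large. Let $\Delta_{\min}$ be the smallest positive gap on a list, or $1$ if there is none.

**Recovery.** We use the optimism argument of Liu et al. (2020). Outside probability $4NK/T$, every index in step 5 lies below its true cost by an amount in $[0,4\sqrt{\ell/n}]$. Suppose a pair blocks the played matching. One of its endpoints ranks its incumbent above the challenger by index, although the incumbent's true cost is higher by at least $\Delta_{\min}$. The incumbent edge is played and has $n\le16\ell/\Delta_{\min}^2$. Thus step 5 has $O_\nu(\ell)$ expected unstable rounds, conditionally on being reached.

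**False commitment.** Given the pilot, the statistic in step 4 is Gaussian with variance $1/n_e+1/n_0$. If $e$ blocks $\widehat W$, its mean is nonpositive. The probability of committing to an unstable matching is therefore at most $e^{-\ell}\le1/T$.

**Pilot failure.** Put $\varepsilon=\ell^{-1/6}$. The pilot is $\varepsilon$-accurate outside probability $4NK\exp(-\ell^{1/6}/2)$. Step 3 always lasts $O_\nu(\ell^2)$ rounds, so its expected length on inaccurate pilots is $o(1)$.

**Accurate pilot.** The empirical rankings refine the true ones, so $\widehat W$ is stable. If step 2 is passed, each $\hat z_e$ has a coordinate above $2\varepsilon$. The corresponding true gap is positive, so $\hat d_e\ge\Delta_{\min}-2\varepsilon$ and $n_e=O_\nu(\ell)$. This proves the first claim.

In a strict market, an accurate pilot also gives $\widehat W=W$, $\hat d_e\to d_e$ and $r(\widehat M_e)\le L_e+4N\varepsilon$. The test statistic has mean at least $\hat d_e-3\varepsilon$ and standard deviation $O_\nu(\ell^{-1/2})$. Its threshold is at most $\hat d_e-c_\nu\ell^{-1/8}$.

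All tests therefore pass with probability $1-o(1)$. The pilot and the recovery step cost $o(\ell)$, and step 3 costs at most $(\overline C(\nu)+o(1))\ell$. □

### D.2 The case $N<K\le2N$

We first show that, for $N\le K\le2N$, whp every $e=(i,a)\notin W$ satisfies

$$L_e\le(X_e-b_i)_++\kappa,\qquad\kappa=O(\log^4N/N).\tag{6}$$

This is immediate for outside arms. If $a=W(j)$, start with $U_0=\{j\}$. Put $U_{t+1}=U_t\cup W^{-1}(\Gamma(U_t))$ until $\Gamma(U_t)$ contains $W(i)$ or an outside arm. No $U_t$ contains $i$, so Lemma 2(3) forces a stop within $O(\log N)$ steps.

Give $a$ to $i$ and move the players along a shortest resulting path. Each receives a top-$Q$ arm and loses at most $2Q/K$. This proves (6).

Every edge outside $W$ is rejected by an endpoint. Given the rankings, it follows that $\sum_e\Pr(d_e\le t)\le3N^2t$. Lemma 1 gives $\sum_ed_e^{-2}=O_P(N^4)$, and Cauchy–Schwarz gives $\sum_ed_e^{-1}=O_P(N^3)$. Since $(X_e-b_i)_+\le d_e$, (6) yields $\overline C=O_P(N^3\log^4N)$.

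### D.3 The case $K=N$

**Most displacements are free.** Let $B$ contain the players whose worst stable partner is in their top $Q$. By Pittel's rank bound, whp each such pair is in the top $Q$ on both sides. The expected number of these edges is $Q^2$, so $|B|\le Q^3$ whp.

Draw an arc $k\to j$ if $k\notin B$ and $W(j)\in\Gamma(\{k\})$. A move along an arc causes no loss. If no arc leaves a set $U$, then $|\Gamma(U\setminus B)|\le|U|$. Lemma 2(3) then gives $|U|\le3|B|$ or $|U|\ge N-2|B|$.

Order the strongly connected components so that no arc leaves any initial union. The sizes of these unions must jump across this gap. Hence one component $I_0$ has at least $N-5|B|$ players.

For $i,j\in I_0$, a path from $j$ to $i$ shows that $e=(i,W(j))$ has $L_e=(X_e-b_i)_+$. Call all other edges outside $W$ *exceptional*.

**Exceptional edges.** Condition on the rankings, which determine $I_0$. We bound $\sum\Pr(d_e\le t)$ over the edges at one participant.

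- At a player, the edges she rejects contribute at most $Nt$. Each of her at most $Q$ envied arms contributes at most $Nt$.
- At an arm, the edges it rejects contribute at most $Nt$. By Lemma 2(2), at most $2(k+Q)\le4Qk$ players place the arm within $k$ positions below their partner. Their edges contribute at most $4Q\,\mathbb E\,\mathrm{Bin}(N,t)=4QNt$.

The total over exceptional edges is $O(NQ^4t)$. By Lemma 1, their $\kappa$-terms in (6) contribute $O_P(\kappa N^2Q^8)=o_P(N^2)$ to $\overline C$.

It remains to sum $f_e=2(X_e-b_i)_+/d_e^2$. Only unproposed edges contribute.

**Edges with $Y_e>y_a$.** Put $\zeta_e=Y_e-y_a$, so that $f_e\le2\xi_e/(\xi_e^2+\zeta_e^2)$. Given $\mathcal F$, the pairs $(\xi_e,\zeta_e)$ are independent, with density at most $1+o_P(1)$ on $[0,1]^2$. These upper bounds have bounded $3/2$-moments, so the weak law applies to them. By (4), their sum is at most $(\pi/2+\log2+o_P(1))N^2$.

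**Edges with $Y_e<y_a$.** Here $f_e\le2/\xi_e$, and $f_e=0$ unless $\xi_e>b_i-x_i$. Put $\tau=1/(4Q^2)$. Given $\mathcal F$, the edges with $\xi_e\ge\tau$ contribute mean at most $4N\log(1/\tau)\sum_ay_a$. By (2), this is $o_P(N^2)$.

Let $B'$ contain the players whose worst stable partner has rank at most $N/Q^2$. The count used for $B$ gives $|B'|=O_P(N/Q)$. By a Chernoff bound, whp every $i\notin B'$ has $b_i\ge2\tau$, and so $b_i-x_i\ge\tau$.

Only players in $B'$ can therefore contribute when $\xi_e<\tau$. Given the rankings, each player satisfies

$$\mathbb E\sum_{a:\,\xi_{i,a}>0}\min\{1/\xi_{i,a},N^3\}\le N(1+3\log N).$$

Whp no positive $\xi_e$ is below $N^{-3}$. The remaining contribution is $O_P(|B'|N\log N)=o_P(N^2)$.

### D.4 The case $N/K\to\alpha<1$

For an outside edge, $L_e\le\xi_e$. For $e=(i,W(j))$, give $W(j)$ to $i$ and move players along a shortest rehousing path from $j$. Stop early if the path reaches the vacated arm $W(i)$. Since $b_k\ge x_k$, this gives $L_e\le(\xi_e)_++\rho_j$. Hence

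$$\overline C\le\sum_{e\text{ unproposed}}\frac2{\xi_e}+\Lambda_N\frac{N^4}K+2\max_j\sigma_j\sum_{e\text{ core},\ e\notin W\cup\mathcal E}\frac1{d_e^2}.$$

By (5), the first sum is $(2+o_P(1))NK\log(NK)$. Conditioning on $\mathcal F$ gives $\max_j\sigma_j=O_P(\log N/K)$. The last sum has two kinds of edge.

**Both endpoints reject.** Given $\mathcal F$, an edge is of this kind with $d_e\le t$ with probability at most $2t^2$. Whp none has $d_e<N^{-2}$. Integrating the tail shows that these edges contribute $O_P(N^2\log N)$.

**The player envies the arm.** Whp both $e$ and the arm's edge in $W$ are top-$Q$ edges of their players. For a top-$Q$ edge $e$, let $\delta_e$ be the distance from $Y_e$ to the nearest $Y$-value of another top-$Q$ edge at the same arm. Then $d_e\ge\delta_e$.

Given $X$ and Lemma 2(2), $\Pr(\delta_e\le t)\le4Qt$. There are $NQ$ top-$Q$ edges, so Lemma 1 bounds the contribution by $O_P(N^2Q^4)$.

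The last term of the display is therefore $o_P(N^4/K)$. By Proposition 1 it is $o_P(\Phi)$, which completes the proof of Theorem 3. □

## E PROOF OF PROPOSITION 2

Fix a matching and condition on its costs. Put $x'=\min\{1,x+h\}$ and $y'=\min\{1,y+h\}$. An edge to an occupied arm is rejected with gap at least $h$ with probability $1-x'y'\le(1-xy)(1-h^2)$. For a vacant arm, the probability is $1-x'\le(1-x)(1-h)$. Summing over matchings gives

$$\Pr(\Delta\ge h)\le\mathbb E\#\{\text{stable matchings}\}\,(1-h^2)^{N(N-1)}(1-h)^{N(K-N)}.$$

The expectation is $O(N\log N)$ by Appendix A. Thus whp $\Delta\le2\sqrt{\log N}/N$. If $K>N$, then whp also $\Delta\le3\log N/(N(K-N))$. Substituting into $\Psi(\Delta)\ge N^2/\Delta^2$ proves the claim. □
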